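# Optimal Confidence Sets for Contextual Ranking and the Price of a Confidence Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a valid confidence set for a ranking of large language models can be. Our benchmark is an oracle that is told the true scores and minimizes its expected number of rankings there, subject to valid coverage everywhere. We show that one tuning-free confidence set competes with this oracle at all scores simultaneously. If the oracle's expected size is $M$, then with $\kappa\ge3$ times as much data ours is at most a constant times $M^{1+2/(\kappa-1)^2}$, and no procedure improves the order $\kappa^{-2}$. The bound holds in finite samples for Gaussian estimates with any covariance, and its constant does not depend on the number of models, prompts or features. We prove an analogue for the contextual Bradley–Terry–Luce model with an arbitrary comparison design. We then identify the optimal confidence diagram in balanced designs and show that diagrams are inherently inefficient. They can require a logarithmic factor more data in balanced designs, and an unbounded factor more in general.

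## 1 Introduction

Large language models (LLMs) are chosen and deployed on the basis of leaderboards. A leaderboard is estimated from noisy comparisons, its entries are often close, and its order can change from one prompt to the next. A trustworthy evaluation should therefore report the rankings that the data cannot rule out. Wang et al. (2024) formalize this task in a contextual Bradley–Terry–Luce (BTL) model. They report a *confidence diagram*, a partial order whose linear extensions contain the true ranking with probability $1-\alpha$.

Coverage alone is a weak requirement, since the set of all rankings has it. A confidence set is useful because of the rankings it excludes. This raises two questions. How small can a valid confidence set of rankings be? How much is lost by requiring that it be a diagram?

A worst-case analysis does not answer the first question: when all models are tied, every valid set contains most rankings on average. We therefore compare procedures at each score vector $\theta$ separately. Let $M_N(\theta)$ be the smallest expected size at $\theta$ of any valid confidence set with sample size $N$. The minimizer is designed with knowledge of $\theta$, and tests each false ranking in exactly the right direction. A real procedure must find these directions in a space of arbitrarily high dimension. In such situations valid confidence sets often fail to adapt (Li, 1989; Low, 1997).

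For rankings they do adapt. We give a single confidence set $\widehat{\mathcal C}$ such that, for every $\theta$, every covariance and every $\kappa\ge3$,
$$
\mathbb E_{\theta,\kappa N}|\widehat{\mathcal C}|\le C_\alpha\,M_N(\theta)^{1+2/(\kappa-1)^2}.
$$
We answer the second question by showing that no confidence diagram has this property.

### 1.1 Motivating Applications

**Example 1.1 (Prompt-Specific Leaderboards).** A hospital ranks $n$ models at each of many clinical prompts. The score estimates have unequal precision and are correlated across models and prompts. Our confidence set covers all these rankings jointly and is nearly as small as the oracle's.

**Example 1.2 (A Crowded Leaderboard).** Suppose that $n$ models have scores in a fixed interval, each measured with fixed precision. Our set shrinks the $n!$ candidates by a factor $e^{nI+o(n)}$, where $I$ is a mutual information. Any diagram shrinks them by only $e^{o(n)}$.

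**Example 1.3 (Two Generations of Models).** Suppose that models are compared often within each of two generations and rarely across them. About $n^2/4$ rankings may remain plausible while every valid diagram has exponentially many linear extensions.

### 1.2 Major Contributions

- We prove the oracle inequality above and show that the excess $\kappa^{-2}$ in its exponent is of optimal order (Theorems 4.2 and 4.3). The inequality applies to the sign pattern of any finite family of linear contrasts.
- We prove an analogue for binary comparisons in the contextual BTL model, with finite-sample coverage for every design (Theorem 4.4).
- In balanced designs, we construct a diagram whose log-size is optimal to first order, up to a constant factor in sample size (Theorem 4.6).
- We determine the price of a diagram. The extra factor in sample size is at most of order $\log\log M_N(\theta)$ in balanced designs, this order is attained, and the factor is unbounded in general (Theorem 4.8). For crowded leaderboards we find the exact exponential rates (Theorem 4.9).

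### 1.3 Literature Review

Chen et al. (2022) find the minimax risk for estimating a full ranking, and Gao et al. (2023) give normal approximations for BTL scores. Klein et al. (2020) and Mogstad et al. (2024) construct simultaneous confidence intervals for ranks. Rising (2021) uses the linear extensions of an interval order as a confidence set. Wang et al. (2024) and Avelar Menendez et al. (2026) treat rankings that depend on the prompt. Al Mohamad et al. (2017) and Khosravi and Huo (2026) test each ordering separately, as we do, and then summarize the survivors by ranks or pairwise relations. To our knowledge, none of these works compares the number of retained rankings with that of the best valid procedure. The closest optimality result we know is due to Kim and Ramdas (2025), who obtain locally minimax separation rates for confidence sets for the single best model.

Several of our tools are known. The oracle is that of Pratt (1961). The test in Algorithm 1 is the conditional chi-square test of Wollan and Dykstra (1986), Al Mohamad et al. (2020) and Cox and Shi (2023). Our counting identity is a form of a theorem of Kabluchko (2020) and Lofano and Paolini (2021), which builds on Zaslavsky (1975) and settles a conjecture of Drton and Klivans (2010). The new step is to apply this identity to both the confidence set and the oracle, so that they can be compared term by term.

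Algorithm 2 combines inverse binomial sampling (DeGroot, 1959) with a test direction chosen by sample splitting, as in Kim and Ramdas (2025). Algorithm 3 chooses Bonferroni weights from a pilot sample, as in Rubin et al. (2006). The lower bound for diagrams uses sparse mixtures (Ingster, 1997), and Theorem 4.9 uses standard coding arguments (Cover and Thomas, 2006).

### 1.4 Paper Organization

Section 2 sets up the problem, Section 3 gives the procedures, and Section 4 states their guarantees. Section 5 works through a numerical example. Appendix A proves the theorems and Appendix B proves the lemmas.

### 1.5 Notations

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $z=\Phi^{-1}(1-\alpha)$. The $(1-\alpha)$-quantile of $\chi^2_r$ is $q_r$, with $q_0=0$. The noncentral law with noncentrality $\lambda$ is $\chi^2_r(\lambda)$. For a closed convex set $A$, the nearest point to $y$ is $\Pi_Ay$, and $d(y,A)=\|y-\Pi_Ay\|$. A partial order $D$ has $\operatorname{ext}(D)$ linear extensions.

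## 2 Model and Problem Formulation

### 2.1 Preference scores

Model $i\in\{1,\dots,n\}$ has score $\theta_i(x)$ at prompt $x$. The collection $\theta$ of score functions lies in a linear space $V$ of arbitrary finite dimension. For example, $V$ may be spanned by splines or embedding features, or may leave the scores at finitely many prompts unrestricted.

Fix a finite set $\Omega$ of prompts. A *ranking* $R$ specifies a strict order of the models at each $x\in\Omega$. We consider only rankings produced by some element of $V$.

The hyperplanes $\{\theta:\theta_i(x)=\theta_j(x)\}$, for $i\ne j$ and $x\in\Omega$, cut $V$ into closed convex cones $K_R$, one for each ranking. We call these cones *chambers*. A *flat* $F$ is an intersection of some of the hyperplanes, with $V$ itself included. It describes a pattern of ties, and $r(F)$ denotes its codimension.

### 2.2 Observations

In the *Gaussian experiment* with sample size $N>0$, we observe
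$$Y=\theta+N^{-1/2}Z,$$
where $Z$ is standard Gaussian for a known inner product on $V$. An estimator with positive definite covariance $\Sigma/N$ corresponds to $\|v\|^2=v^\top\Sigma^{-1}v$.

In the *BTL experiment*, a design is a finite list $\mathcal E$ of entries $\ell=(i_\ell,j_\ell,x_\ell)$. Entries may repeat, and $x_\ell$ need not lie in $\Omega$. Put $\eta_\ell(\theta)=\theta_{i_\ell}(x_\ell)-\theta_{j_\ell}(x_\ell)$. In a comparison at entry $\ell$, model $i_\ell$ wins with probability $1/(1+e^{-\eta_\ell(\theta)})$, independently of other comparisons. Here we use the inner product $\langle u,v\rangle=\sum_\ell\eta_\ell(u)\eta_\ell(v)$.

### 2.3 Confidence sets and the oracle

A random set $\mathcal C$ of rankings is *honest* if
$$\mathbb P_\theta(R\in\mathcal C)\ge1-\alpha\quad\text{for every }R\text{ and every }\theta\in K_R.$$
Randomization is allowed. By continuity, honesty is equivalent to covering the true ranking at level $1-\alpha$ whenever there are no ties. With one prompt, a *diagram* is a random strict partial order $\succ$ on the models. It is honest if its set of linear extensions is honest.

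The *oracle size* in the Gaussian experiment is
$$M_N(\theta)=\inf\{\mathbb E_{\theta,N}|\mathcal C|:\ \mathcal C\text{ is honest}\}.$$
The infimum is taken separately at each $\theta$. We define $M_{\mathcal E}(\theta)$ in the same way for the BTL experiment with one comparison per entry.

## 3 Method

### 3.1 Confidence Set for Ranking

To test a ranking, we project the estimate onto its chamber. The projection creates ties, and we allow one degree of freedom for each independent tie. Let $F_R(y)$ be the smallest flat containing $\Pi_{K_R}y$.

> **Algorithm 1 (Confidence Set).**
>
> **Input:** $Y$, $N$, $\alpha$.
>
> **Output:** $\widehat{\mathcal C}=\{R:\ N\,d(Y,K_R)^2\le q_{r(F_R(Y))}\}$.

The set may be too large to list, but checking whether it contains a given ranking takes one convex quadratic program. With one prompt and independent estimates, this program is an isotonic regression.

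### 3.2 Confidence Set from Pairwise Comparisons

A *round* at entry $\ell$ has two stages. First repeat the comparison until $i_\ell$ loses, and let $G$ be its number of wins. Then repeat it until $i_\ell$ wins, and let $G'$ be its number of losses in this second stage. The round returns $X=H_G-H_{G'}$, where $H_g=\sum_{j=1}^g1/j$.

> **Algorithm 2 (Confidence Set for BTL Data).**
>
> **Input:** design $\mathcal E$, integer $L\ge1$, level $\alpha$.
>
> 1. Average $L$ rounds at each entry to obtain $\bar X_\ell$. Let $Y$ minimize $\sum_\ell(\bar X_\ell-\eta_\ell(y))^2$ over $y\in V$.
> 2. Repeat Step 1 with new comparisons to obtain $Y'$.
> 3. For each ranking $R$, put $v_R=Y-\Pi_{K_R}Y$.
>
> **Output:** $\widetilde{\mathcal C}=\{R:\ \langle v_R,Y'\rangle\le\|v_R\|\sqrt{2/(\alpha L)}\}$.

### 3.3 Confidence Diagram for Ranking

Suppose there is one prompt and $Y\sim\mathcal N(\theta,I_n/N)$. We give the shortest intervals to the models with the closest competitors.

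> **Algorithm 3 (Confidence Diagram).**
>
> **Input:** $Y$, $N$, $\alpha$.
>
> 1. Draw $Z'\sim\mathcal N(0,I_n)$ and put $Y^\pm=Y\pm N^{-1/2}Z'$.
> 2. Sort the models by increasing $\hat g_i=\min_{j\ne i}|Y^+_i-Y^+_j|$, breaking ties by index. Let $k_i$ be the position of model $i$.
> 3. Put $w_i=2\sqrt{\log(2k_i(k_i+1)/\alpha)/N}$.
>
> **Output:** the diagram $\widehat D$ in which $i\succ j$ if $Y^-_i-w_i>Y^-_j+w_j$.

## 4 Theory

### 4.1 Assumptions

**Assumption 4.1 (Level and Contrasts).** We have $0<\alpha\le1/4$, and no contrast $\theta_i(x)-\theta_j(x)$ with $i\ne j$ and $x\in\Omega$ vanishes on all of $V$.

**Assumption 4.2 (Identifiability).** If $\theta\in V$ and $\eta_\ell(\theta)=0$ for all $\ell\in\mathcal E$, then $\theta=0$.

**Assumption 4.3 (Balanced Design).** There is one prompt, and $V=\mathbb R^n$ with the Euclidean inner product.

Assumption 4.1 holds throughout, and the others are used only where stated. Assumption 4.3 idealizes an Erdős–Rényi comparison graph, where score estimates are nearly independent with comparable variances. Smoothness in the prompt enters our results only through the choice of $V$; we do not analyze approximation bias.

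### 4.2 Optimality of the Confidence Set

The size of $\widehat{\mathcal C}$ has an exact formula.

**Theorem 4.1.** The set $\widehat{\mathcal C}$ is honest. There are integers $\nu(F)\ge0$, depending only on the hyperplanes, such that almost surely
$$|\widehat{\mathcal C}|=\sum_F\nu(F)\,\mathbf 1\{N\,d(Y,F)^2\le q_{r(F)}\}.\tag{1}$$

*Proof.* See Appendix A.1. ∎

The next theorem is our main result.

**Theorem 4.2.** For every space $V$, inner product, prompt set $\Omega$, score $\theta\in V$, sample size $N>0$ and $\kappa\ge3$,
$$\mathbb E_{\theta,\kappa N}|\widehat{\mathcal C}|\le\alpha^{-4}\big(2M_N(\theta)\big)^{1+2/(\kappa-1)^2}.$$

*Proof Sketch.* Like (1), the oracle size can be written as a sum over flats with weights $\nu(F)$. For each flat, the oracle uses a one-dimensional test while we use a chi-square test. With $\kappa$ times the data, this costs a factor $\exp(O(r(F)/\kappa^2))$ in the probability of acceptance. Every point of $F$ lies in at least $2^{r(F)}$ chambers, so a nearby flat of high codimension forces the oracle to be large as well. The dimension can therefore be absorbed into a small power of $M_N(\theta)$. Details are in Appendix A.2. ∎

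The exponent is $1.5$ when $\kappa=3$ and $1.02$ when $\kappa=11$. No procedure approaches the oracle at a faster order.

**Theorem 4.3.** Suppose Assumption 4.3 holds, and fix $\kappa\ge1$ and $A>0$. For all large even $n$ and every honest $\mathcal C$ at sample size $\kappa$, there is a $\theta$ such that
$$\mathbb E_{\theta,\kappa}|\mathcal C|\ge A\,M_1(\theta)^{1+1/(40\kappa^2)}.$$

*Proof.* See Appendix A.3. ∎

### 4.3 Optimality for Pairwise Comparisons

**Theorem 4.4.** Under Assumption 4.2, $\widetilde{\mathcal C}$ is honest for every $L\ge1$. For each $B>0$ there is an $L_0$, depending only on $B$, such that if $\max_\ell|\eta_\ell(\theta)|\le B$ and $L\ge L_0$, then
$$\mathbb E_\theta|\widetilde{\mathcal C}|\le e^{1/\alpha}\big(2M_{\mathcal E}(\theta)\big)^{1+(L_0/L)^2}.$$
At such $\theta$, the expected number of comparisons per entry is at most $4L(1+\cosh B)$.

*Proof.* See Appendix A.4. ∎

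**Remark 4.5.** If outcomes are recorded in advance, one can run Algorithm 2 on the record and return all rankings if it runs out. This only enlarges the set, so honesty is preserved. An entry of multiplicity $\mu$ consumes a sum of $4L\mu$ geometric variables. By the Chernoff bound, a record of $C_BL\mu$ outcomes for this entry runs out with probability at most $e^{-L\mu}$, for a suitable constant $C_B$.

### 4.4 Optimality of the Confidence Diagram

Under Assumption 4.3, define
$$g_i=\min_{j\ne i}|\theta_i-\theta_j|,\qquad m(t)=\#\{i:g_i\le t\},\qquad \tau_N=\max\{t>0:\ Nt^2\le\log(2+m(t))\}.$$
The maximum exists because $m(\cdot)$ is bounded, nondecreasing and right-continuous. Let $S_t$ be the partial order in which $i\succ j$ exactly when $\theta_i-\theta_j>t$. The next theorem identifies $S_{\tau_N}$ as the best attainable diagram, up to a constant factor in sample size.

**Theorem 4.6.** Suppose Assumption 4.3 holds. Fix $\theta$ and $N$, and put $\tau=\tau_N$ and $m=m(\tau)$.

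(a) The diagram $\widehat D$ is honest. There is a constant $C$, depending only on $\alpha$, such that at any sample size $N'\ge CN$, $\widehat D$ contains every relation of $S_\tau$ with probability at least $1-\alpha$. On this event, $\operatorname{ext}(\widehat D)\le\operatorname{ext}(S_\tau)$.

(b) Let $\mathcal C$ be honest at a sample size $N'\le N/200$. Suppose it always consists of the linear extensions of at most $\exp(m^{0.1})$ diagrams. With probability at least $1-\alpha-o(1)$, one of these diagrams has only relations of $S_\tau$ once at most $4m^{0.9}$ models are deleted, and
$$\log|\mathcal C|\ge(1-o(1))\log\operatorname{ext}(S_\tau).$$
The $o(1)$ terms tend to zero uniformly as $m\to\infty$. If $\tau\le1/8$, the same holds for BTL data from any fixed design in which each model takes part in at most $N/200$ comparisons.

*Proof.* See Appendix A.5. ∎

**Remark 4.7.** The step-down rule of Wang et al. (2024) always retains one orientation of each pair. In this setting its threshold therefore stays of order $\sqrt{\log n/N}$, whereas $\tau_N$ can be of order $N^{-1/2}$. Part (b) also constrains diagrams in contextual models that include constant scores.

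### 4.5 The Price of a Confidence Diagram

**Theorem 4.8.**

(a) Suppose Assumption 4.3 holds, and let $h=\log(2M_N(\theta))$ and $\varepsilon\in(0,1]$. At any sample size of at least $C_\alpha\varepsilon^{-1}N\log(2+h)$, we have $\operatorname{ext}(\widehat D)\le e^{(1+\varepsilon)h}$ with probability at least $1-\alpha$.

(b) Suppose Assumption 4.3 holds and $\theta_i=i/n$. At sample size $192n^2$,
$$\mathbb E|\widehat{\mathcal C}|\le\alpha^{-4}\,1.002^n.$$
At any sample size up to $n^2(\log n)/200$, every honest diagram has $\operatorname{ext}(D)\ge1.4^n$ with probability at least $1-\alpha-o(1)$ as $n\to\infty$. Hence the logarithm in (a) is necessary.

(c) Let $n=2k\ge4$ and $N'>0$. There are a covariance and a $\theta\in\mathbb R^n$ such that $\mathbb E_{\theta,1}|\widehat{\mathcal C}|\le k^2+2$, while every honest diagram at sample size $N'$ has $\operatorname{ext}(D)\ge\binom{2k}{k}$ with probability at least $1-3\alpha$.

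*Proof.* See Appendix A.6. ∎

For crowded leaderboards we can compare procedures at the same sample size. Call a procedure *equivariant* if relabeling the data relabels its output, as is the case for $\widehat{\mathcal C}$. Let $I(\theta)$ be the mutual information between a uniformly chosen index $i$ and $Y_i$.

**Theorem 4.9.** Suppose Assumption 4.3 holds. Fix $N$ and $\varepsilon>0$, and let $n\to\infty$ with $\theta\in[0,1]^n$.

(a) With probability $1-o(1)$, $|\widehat{\mathcal C}|\le n!\,e^{-n(I(\theta)-\varepsilon)}$.

(b) Every honest equivariant set has $|\mathcal C|\ge n!\,e^{-n(I(\theta)+\varepsilon)}$ with probability at least $1-\alpha-o(1)$.

(c) Every honest diagram has $\operatorname{ext}(D)\ge n!\,e^{-n\varepsilon}$ with probability at least $1-\alpha-o(1)$.

*Proof.* See Appendix A.7. ∎

## 5 Numerical Results

We evaluate Algorithm 1 exactly on a synthetic observation. Take the balanced design with $n=40$, $N=1$ and $\alpha=0.05$. Suppose $Y_{2i-1}=20i$ and $Y_{2i}=20i+2.6$ for $i\le20$.

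A ranking that reverses two models from different pairs has statistic at least $17.4^2/2>q_{39}\approx54.6$ and is rejected. A ranking that only reverses $r$ of the pairs has statistic $3.38r$ with $r$ degrees of freedom. Since $q_1\approx3.84$, and $q_r<3.38r$ for $2\le r\le20$, it is retained exactly when $r\le1$.

Thus $\widehat{\mathcal C}$ contains $21$ rankings, while any diagram that admits all of them has at least $2^{20}=1{,}048{,}576$ linear extensions. The set says that at most one pair is reversed without saying which, and a partial order cannot express this.

## A Proof of Theorems in Section 4

Throughout the appendix, put
$$W_N(\theta)=\sum_R\exp\big(-N\,d(\theta,K_R)^2/2\big)\ge1.$$
For a closed convex cone $K$, let $K^\circ=\{v:\langle v,u\rangle\le0\text{ for all }u\in K\}$. We use the standard fact that $p=\Pi_Ky$ if and only if
$$p\in K,\qquad y-p\in K^\circ,\qquad\langle y-p,p\rangle=0.\tag{2}$$
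All lemmas are proved in Appendix B.

**Lemma A.1 (Chambers and Flats).** We always have $\Pi_{K_R}y=\Pi_{F_R(y)}y$. Moreover, there are integers $\nu(F)\ge0$, depending only on the hyperplanes, such that:

(i) for almost every $y$, exactly $\nu(F)$ rankings satisfy $F_R(y)=F$;

(ii) for every $y$ and every function $f$ on $V$, $\ \sum_Rf(\Pi_{K_R}y)=\sum_F\nu(F)f(\Pi_Fy)$;

(iii) for every flat $F$, $\ r(F)\log2\le\log W_N(\theta)+N\,d(\theta,F)^2/2$.

In particular, (ii) gives
$$W_N(\theta)=\sum_F\nu(F)\exp\big(-N\,d(\theta,F)^2/2\big).\tag{3}$$

**Lemma A.2 (Oracle Size).** We have $M_N(\theta)=\sum_R\Phi(z-\sqrt N\,d(\theta,K_R))$, and for $\delta\ge0$,
$$\tfrac12e^{-\delta^2/2}\le\Phi(z-\delta)\le e^{z\delta-\delta^2/2}.$$
Hence $W_N(\theta)\le2M_N(\theta)$. In the BTL experiment under Assumption 4.2, $W_1(\theta)\le2M_{\mathcal E}(\theta)$.

### A.1 Proof of Theorem 4.1

Formula (1) follows from Lemma A.1(i), since $d(Y,K_R)=d(Y,F_R(Y))$.

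For honesty, rescale so that $N=1$, and let $\theta\in K=K_R$. If $F_R(Y)=V$, then $d(Y,K)=0$ and $R$ is retained. Fix a flat $F$ with $r=r(F)\ge1$ and $\mathbb P(F_R(Y)=F)>0$. Let $A$ be the set of points of $K$ whose smallest containing flat is $F$. Put $v=Y-\Pi_FY$. By (2) and Lemma A.1,
$$\{F_R(Y)=F\}=\{\Pi_FY\in A\}\cap\{v\in K^\circ\},$$
and $d(Y,K)=\|v\|$ on this event.

The vectors $\Pi_FY$ and $v$ are independent. Given the event, $v$ therefore has density proportional to $\exp(-\|v\|^2/2+\langle v,\theta\rangle)$ on the cone $F^\perp\cap K^\circ$. Given also its direction $u$, its length has density proportional to
$$\rho^{r-1}e^{-\rho^2/2}\,e^{\rho\langle u,\theta\rangle},\qquad\rho>0.$$
The last factor is nonincreasing because $u\in K^\circ$ and $\theta\in K$. So $\|v\|^2$ is conditionally stochastically dominated by $\chi^2_r$, and exceeds $q_r$ with conditional probability at most $\alpha$. Averaging over $u$ and $F$ completes the proof. ∎

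### A.2 Proof of Theorem 4.2

Put $x=\log(1/\alpha)$, $s=1/(\kappa-1)\le1/2$, $a=2s^2\le1/2$ and $W=W_N(\theta)$. Fix a flat $F$, and write $r=r(F)$ and $\delta^2=N\,d(\theta,F)^2$.

At sample size $\kappa N$, the statistic $T=\kappa N\,d(Y,F)^2$ has law $\chi^2_r(\kappa\delta^2)$. Since $s/(1+2s)=1/(\kappa+1)$,
$$\mathbb Ee^{-sT}=(1+2s)^{-r/2}\exp\Big(-\frac{\kappa\delta^2}{\kappa+1}\Big)\le\exp\Big(-rs+rs^2-\frac34\delta^2\Big).$$
Lemma 1 of Laurent and Massart (2000) gives $q_r\le r+2\sqrt{rx}+2x$. By Markov's inequality and $2s\sqrt{rx}\le rs^2/3+3x$,
$$\log\mathbb P(T\le q_r)\le rs^2+2s\sqrt{rx}+2sx-\tfrac34\delta^2\le\tfrac43rs^2+4x-\tfrac34\delta^2.$$
Since $4/3<2\log2$, Lemma A.1(iii) gives
$$\tfrac43rs^2\le a(\log W+\delta^2/2)\le a\log W+\delta^2/4.$$
Therefore $\mathbb P(T\le q_r)\le\alpha^{-4}W^ae^{-\delta^2/2}$. We multiply by $\nu(F)$ and sum over $F$. By (1) and (3),
$$\mathbb E_{\theta,\kappa N}|\widehat{\mathcal C}|\le\alpha^{-4}\,W_N(\theta)^{1+2/(\kappa-1)^2}.\tag{4}$$
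Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 4.3

Let $n=2k$ and $\delta^2=1/(8\kappa^2)$. For $\sigma\in\{-1,1\}^k$ and a large $T$, put
$$\theta^\sigma_{2i-1}=iT+\sigma_i\delta/\sqrt2,\qquad\theta^\sigma_{2i}=iT-\sigma_i\delta/\sqrt2.$$
Let $R_\sigma$ be the ranking of $\theta^\sigma$. The vector $\theta^0$ obtained by setting $\sigma=0$ lies in all $2^k$ chambers $K_{R_\sigma}$.

We first bound the oracle. If $\sigma$ and $\sigma'$ differ in $j$ places, then $d(\theta^\sigma,K_{R_{\sigma'}})\ge\delta\sqrt j$. The distance to every other chamber tends to infinity with $T$. For $T$ large, Lemma A.2 gives
$$M_1(\theta^\sigma)\le e^{z\delta\sqrt k}(1+e^{-\delta^2/2})^k+1.$$
Now $1+e^{-\delta^2/2}=2e^{-\delta^2/4}\cosh(\delta^2/4)\le2e^{-\delta^2/4+\delta^4/32}$, so
$$\log M_1(\theta^\sigma)\le k\Big(\log2-\frac{63}{2048\kappa^2}\Big)+O(\sqrt k).\tag{5}$$

Next consider sample size $\kappa$. Let $P_0$ be the law under $\theta^0$, and let $Q$ be the average of the laws under the $\theta^\sigma$. With $b=\delta\sqrt\kappa$, we have $dQ/dP_0=\prod_ie^{-b^2/2}\cosh(bX_i)$, where the $X_i=\sqrt{\kappa/2}\,(Y_{2i-1}-Y_{2i})$ are independent standard normal under $P_0$. The inequality $1/\cosh u\le1-u^2/2+u^4/4$ gives
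$$\mathbb E_0\frac{dP_0}{dQ}\le\Big[e^{b^2/2}\big(1-b^2/2+3b^4/4\big)\Big]^k\le e^{3kb^4/4}.$$
By honesty at $\theta^0$ and the Cauchy–Schwarz inequality, $(1-\alpha)^2\le Q(R_{\sigma'}\in\mathcal C)\,e^{3kb^4/4}$ for every $\sigma'$. Summing over $\sigma'$ shows that, for some $\sigma$,
$$\log\mathbb E_{\theta^\sigma,\kappa}|\mathcal C|\ge k\Big(\log2-\frac{24}{2048\kappa^2}\Big)-O(1).$$
Since $39/2048>(\log2)/40$, comparison with (5) proves the theorem. ∎

### A.4 Proof of Theorem 4.4

**Lemma A.3 (One Round).** A round with log-odds $\eta$ satisfies $\mathbb EX=\eta$ and $\operatorname{Var}X\le2$, and uses $2(1+\cosh\eta)$ comparisons on average. For each $B$ there is a $\sigma\ge1$ such that $\mathbb Ee^{t(X-\eta)}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$ and $|\eta|\le B$.

The lemma gives the stated number of comparisons. The normal equations for $Y$ read
$$\langle u,Y-\theta\rangle=\sum_\ell\eta_\ell(u)\big(\bar X_\ell-\eta_\ell(\theta)\big),\qquad u\in V.\tag{6}$$
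This variable has mean zero and variance at most $2\|u\|^2/L$, and the same holds for $Y'$. If $\theta\in K_R$, then $\langle v_R,\theta\rangle\le0$ by (2). Chebyshev's inequality, applied conditionally on $Y$, proves honesty.

For the size, let $P_F$ be the projection onto $F^\perp$. Lemma A.1(ii) gives
$$|\widetilde{\mathcal C}|=\sum_F\nu(F)\mathbf 1_{E_F},\qquad E_F=\Big\{\langle P_FY,Y'\rangle\le\|P_FY\|\sqrt{2/(\alpha L)}\Big\}.$$
Fix $F$, and write $P=P_F$, $r=r(F)$ and $\delta=d(\theta,F)$. Put
$$\xi=\frac{\sqrt L}{\sigma}(Y-\theta),\quad\xi'=\frac{\sqrt L}{\sigma}(Y'-\theta),\quad w=\frac{\sqrt L}{\sigma}P\theta,\quad v=w+P\xi.$$
By (6) and Lemma A.3, $\mathbb Ee^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$, and likewise for $\xi'$.

Take $L_0=12\sigma^2$ and $s=2\sigma^2/L\le1/6$. On $E_F$ we have $\langle v,w+\xi'\rangle\le\|v\|\sqrt{2/\alpha}$. Markov's inequality gives
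$$
\begin{aligned}
\mathbb P(E_F\mid\xi)&\le\exp\big(s\|v\|\sqrt{2/\alpha}-s\langle v,w\rangle+s^2\|v\|^2/2\big)\\
&\le\exp\big(1/\alpha+s^2\|v\|^2-s\langle v,w\rangle\big)\\
&\le\exp\big(1/\alpha+(2s^2-s)\|w\|^2+2s^2\|P\xi\|^2-s\langle\xi,w\rangle\big).
\end{aligned}
$$
With an independent standard Gaussian vector $Z$,
$$\mathbb Ee^{4s^2\|P\xi\|^2}=\mathbb Ee^{\sqrt8s\langle PZ,\xi\rangle}\le\mathbb Ee^{4s^2\|PZ\|^2}=(1-8s^2)^{-r/2}\le e^{6rs^2}.$$
Also $\mathbb Ee^{-2s\langle\xi,w\rangle}\le e^{2s^2\|w\|^2}$. By the Cauchy–Schwarz inequality,
$$\log\mathbb P(E_F)\le1/\alpha+3rs^2+(3s^2-s)\|w\|^2\le1/\alpha+3rs^2-\delta^2,$$
where we used $3s^2\le s/2$ and $s\|w\|^2/2=\delta^2$.

Put $a=5s^2$, so that $a\le(L_0/L)^2\le1$, and let $W=W_1(\theta)$. Lemma A.1(iii) gives $3rs^2\le a\log W+\delta^2/2$. Hence $\mathbb P(E_F)\le e^{1/\alpha}W^ae^{-\delta^2/2}$. Summing by (3) and applying Lemma A.2 completes the proof. ∎

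### A.5 Proof of Theorem 4.6

**Part (a).** The vectors $Y^+$ and $Y^-$ are independent with law $\mathcal N(\theta,2I_n/N')$. Given $Y^+$, the interval $Y_i^-\pm w_i$ misses $\theta_i$ with probability at most $\alpha/(k_i(k_i+1))$. These bounds sum to less than $\alpha$, so $\widehat D$ is honest.

By the definition of $\tau$,
$$\log(2+m(u))\le Nu^2\quad\text{for all }u\ge\tau,\tag{7}$$
where the case $u=\tau$ follows by letting $u\downarrow\tau$. Put $\gamma_i=\max(\tau,g_i)$. If $\gamma$ is the $k$-th smallest of these numbers, then $m(\gamma)\ge k$, so $N\gamma^2\ge\log(2+k)$. The event
$$|Y_i^+-\theta_i|\le\gamma_i/10\quad\text{and}\quad|Y_i^--\theta_i|\le\gamma_i/10\quad\text{for all }i$$
therefore fails with probability at most $4\sum_{k\ge1}(2+k)^{-C/400}$. This is at most $\alpha$ for $C$ large. We work on this event.

A nearest neighbor $j$ of $i$ has $\gamma_j\le\gamma_i$, so $\hat g_i\le1.2\gamma_i$. If $g_l>\tau$, then $\gamma_l,\gamma_j\le|\theta_l-\theta_j|$ for all $j\ne l$, so $\hat g_l\ge0.8g_l$. Thus $\hat g_l\le\hat g_i$ implies $g_l\le1.5\gamma_i$, and hence $k_i\le m(1.5\gamma_i)$. By (7), $\log(2+k_i)\le2.25N\gamma_i^2$. This gives $w_i\le\gamma_i/10$ for $C$ large.

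Finally, if $\Delta=\theta_i-\theta_j>\tau$, then $\gamma_i,\gamma_j\le\Delta$. So $Y_i^--Y_j^-\ge0.8\Delta>w_i+w_j$, and $i\succ j$ in $\widehat D$.

**Part (b).** Since $N\tau^2\le\log(2+m)$, this is the case $t=\tau$ of the next lemma. ∎

**Lemma A.4 (Close Pairs Cannot Be Ordered).** Let $t>0$, $m=m(t)$ and $N't^2\le\log(2+m)/200$. Consider either the balanced design with sample size $N'$, or a fixed BTL design with at most $N'$ comparisons per model and $t\le1/8$. Let $\mathcal C$ be honest and consist of the linear extensions of at most $\exp(m^{0.1})$ diagrams. Then the conclusion of Theorem 4.6(b) holds with $S_t$ in place of $S_\tau$.

### A.6 Proof of Theorem 4.8

**Part (a).** Rescale so that $N=1$. By Lemma A.2, $W_1(\theta)\le e^h$. Let $\Delta_1,\dots,\Delta_{n-1}$ be the spacings of the sorted scores.

Reverse any family of disjoint adjacent pairs. Averaging each reversed pair shows that the resulting chamber is at squared distance at most $\sum\Delta_j^2/2$, the sum being over the family. Thus $\prod_{j\text{ odd}}(1+e^{-\Delta_j^2/4})\le e^h$, and the same holds for even $j$. Since $\log(1+y)\ge y\log2$ on $[0,1]$, we get $\sum_je^{-\Delta_j^2/4}\le3h$. Therefore
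$$m(t)\le2\,\#\{j:\Delta_j\le t\}\le6h\,e^{t^2/4}.$$
Let $N_1=1/4+4\varepsilon^{-1}\log(2+6h)$ and $\tau=\tau_{N_1}$. Then $N_1\tau^2\le\log(2+6h)+\tau^2/4$. Hence $\tau^2\le\varepsilon/4$ and $m(\tau)\le8h$.

Let $R$ be a linear extension of $S_\tau$. Let $\theta'_j$ be the largest score among the models that $R$ places at or below $j$. Then $\theta'\in K_R$ and $0\le\theta'_j-\theta_j\le\tau$, and $\theta'_j=\theta_j$ unless $g_j\le\tau$. So $d(\theta,K_R)^2\le m(\tau)\tau^2\le2\varepsilon h$. It follows that
$$\operatorname{ext}(S_\tau)\,e^{-\varepsilon h}\le W_1(\theta)\le e^h.$$
Theorem 4.6(a), applied with $N_1$, proves the claim.

**Part (b).** Rearranging coordinates into the order $R$ is a 1-Lipschitz map that fixes $K_R$. The rearrangement $\theta^R$ of $\theta$ therefore satisfies $\|\theta-\theta^R\|\le2d(\theta,K_R)$. Consequently
$$W_N(\theta)\le\sum_Re^{-N\|\theta-\theta^R\|^2/8}\le\prod_i\sum_je^{-N(\theta_i-\theta_j)^2/8}.$$
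At $N=64n^2$, each factor is at most $\sum_{j\in\mathbb Z}e^{-8j^2}<1.001$. Inequality (4) with $\kappa=3$ gives the first claim.

For the second, apply Lemma A.4 with $t=1/n$. Here $m(t)=n$ and $\operatorname{ext}(S_t)\ge2^{\lfloor n/2\rfloor}$, and $\sqrt2>1.4$.

**Part (c).** Let $u$ be the indicator vector of the first $k$ models, and take $\Sigma=\epsilon^2I_n+uu^\top$. Put $\beta=\alpha/(2\sqrt{N'})$. Choose $\theta\in[0,\beta]^n$ so that the $k^2$ differences $\theta_j-\theta_i$ with $i\le k<j$ are distinct.

The line $\theta+\mathbb Ru$ crosses $k^2$ hyperplanes one at a time, so it meets exactly $k^2+1$ chambers. Every other chamber is a polyhedron disjoint from the line, and so is at a Euclidean distance $c_R>0$ from it. For these chambers $d(\theta,K_R)\ge c_R/\epsilon$. At sample size one, $R\in\widehat{\mathcal C}$ implies $d(\theta,K_R)\le\|Z\|+\sqrt{q_n}$. Thus $\mathbb E_{\theta,1}|\widehat{\mathcal C}|\le k^2+2$ for small $\epsilon$.

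Since $u^\top\Sigma^{-1}u\le1$, the laws under $\theta\pm2\beta u$ at sample size $N'$ are within total variation $\beta\sqrt{N'}=\alpha/2$ of the law under $\theta$. Under each of these two parameters, one group lies strictly above the other. By honesty, $D$ contains a relation between the groups with $\mathbb P_\theta$-probability at most $2(\alpha+\alpha/2)$. Otherwise all $\binom{2k}k$ interleavings of a linear extension of each group are linear extensions of $D$. ∎

### A.7 Proof of Theorem 4.9

For (c), apply Lemma A.4 with $t=1$. Then $m(t)=n$ and $S_t$ has no relations. With the stated probability, at least $n-4n^{0.9}$ models are pairwise incomparable in $D$, so $\operatorname{ext}(D)\ge n!\,n^{-4n^{0.9}}$.

For (a) and (b), rescale to unit noise, so that $\theta\in[0,\sqrt N]^n$. Let $p_\theta$ be the density of $Y$, and put
$$f(y)=\frac1n\sum_i\phi(y-\theta_i),\qquad h_f=-\int f\log f,\qquad I=I(\theta)=h_f-\tfrac12\log(2\pi e).$$
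Write $f^{\otimes n}(y)=\prod_if(y_i)$. Since $|\log f(y)|\le C(1+y^2)$ with $C$ depending only on $N$, Chebyshev's inequality gives
$$\log f^{\otimes n}(Y)=-nh_f+O_{\mathbb P}(\sqrt n),\qquad\log\frac{p_\theta(Y)}{f^{\otimes n}(Y)}=nI+O_{\mathbb P}(\sqrt n).\tag{8}$$

**Part (a).** The permutation-invariant set
$$T=\{y:\ \|y\|_\infty\le\log n,\ f^{\otimes n}(y)\le e^{-n(h_f-\varepsilon/2)}\}$$
contains $Y$ with probability $1-o(1)$. Fix one chamber $K$, and put $A=\{y\in T:d(y,K)^2\le q_n\}$. Let $\bar p$ be the average of $p_\theta$ over all permutations of $\theta$. Since $q_r\le q_n$,
$$\mathbb E\big[|\widehat{\mathcal C}|\mathbf 1_T(Y)\big]\le n!\int_A\bar p.$$

To bound $\bar p$, round the scores to a grid of mesh $(\log n)^{-2}$, which has $J=O(\log^2n)$ points. On $T$ this changes $\bar p$ and $f^{\otimes n}$ by factors $e^{o(n)}$. For the rounded scores, $f^{\otimes n}$ is the mixture density obtained by drawing $n$ means independently from their empirical distribution. There are at most $(n+1)^J$ possible vectors of counts, and the original counts are the most likely. Conditioning on them gives the mixture $\bar p$. Hence on $T$,
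$$\bar p\le e^{o(n)}f^{\otimes n}\le e^{-n(h_f-\varepsilon/2)+o(n)}.$$

To bound the volume of $A$, note that for $y\in A$ the isotonic projection $\Pi_Ky$ has entries in $[-\log n,\log n]$. Rounding it to mesh $1/\log n$ gives one of $(n+1)^{O(\log^2n)}$ monotone vectors. So $A$ is covered by $e^{o(n)}$ balls of radius $\sqrt{q_n}+\sqrt n/\log n=(1+o(1))\sqrt n$. Its volume is at most $(2\pi e)^{n/2}e^{o(n)}$.

Together these bounds give $\mathbb E[|\widehat{\mathcal C}|\mathbf 1_T(Y)]\le n!\,e^{-n(I-\varepsilon/2)+o(n)}$. Markov's inequality proves (a).

**Part (b).** Fix $R$ with $\theta\in K_R$, and put $s=n!\,e^{-n(I+\varepsilon)}$. Consider the event
$$\big\{R\in\mathcal C,\quad|\mathcal C|\le s,\quad p_\theta(Y)\le e^{n(I+\varepsilon/2)}f^{\otimes n}(Y)\big\}.$$
By equivariance, its $\mathbb P_\theta$-probability is unchanged when $\theta$ and $R$ are relabeled together. The $n!$ relabelings of $R$ are distinct. Changing measure to $f^{\otimes n}$ shows that the $n!$ probabilities sum to at most $e^{n(I+\varepsilon/2)}s$. Each is therefore at most $e^{-n\varepsilon/2}$. Honesty and (8) now give $\mathbb P_\theta(|\mathcal C|\le s)\le\alpha+o(1)$. ∎

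## B Proof of Technical Lemmas

### B.1 Proof of Lemma A.1

Let $p=\Pi_{K_R}y$. The constraints that are tight at $p$ vanish on $F_R(y)$, and the others are strict near $p$. So $K_R$ contains a neighborhood of $p$ in $F_R(y)$. Thus $p$ minimizes the distance to $y$ on $F_R(y)$ locally, and hence globally.

We claim that every finite family of linear hyperplanes admits integers $\nu(F)\ge0$ such that, for all open convex $U$,
$$\#\{\text{chambers meeting }U\}=\sum_{F:\,F\cap U\ne\emptyset}\nu(F).\tag{9}$$
A chamber meets $U$ if and only if its interior does. We use induction on the number of hyperplanes. With none, take $\nu(V)=1$.

Now add a hyperplane $H$. The intersection of an old open chamber with $U$ is convex, and it is split in two exactly when it meets $H$. The left side of (9) therefore increases by the number of chambers of the induced arrangement on $H$ that meet $U\cap H$. The old and the induced arrangements both have fewer hyperplanes than the new one, and their flats are flats of the new one. Adding their coefficients proves (9).

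For distinct flats, $d(y,F)^2-d(y,F')^2$ is a nonzero quadratic form in $y$. So for almost every $y$, the distances to the flats are distinct. Taking $U$ to be the open ball of radius $\rho$ about such a $y$ gives
$$\#\{R:d(y,F_R(y))<\rho\}=\sum_{F:\,d(y,F)<\rho}\nu(F).$$
Comparing jumps in $\rho$ proves (i).

Part (i) gives (ii) for almost every $y$. Projections are continuous, so (ii) holds for all $y$ when $f$ is continuous. For fixed $y$ only finitely many values of $f$ appear, so (ii) holds for every $f$.

For (iii), choose $r=r(F)$ of the hyperplanes containing $F$ with independent normals. They define $2^r$ closed orthants. Each is a union of chambers and contains $\Pi_F\theta$. So at least $2^r$ chambers contain $\Pi_F\theta$, and $W_N(\theta)\ge2^re^{-Nd(\theta,F)^2/2}$. ∎

### B.2 Proof of Lemma A.2

Fix $R$, and put $\theta'=\Pi_{K_R}\theta$ and $\delta=\sqrt N\|\theta-\theta'\|$. Honesty at $\theta'$ and the Neyman–Pearson lemma give $\mathbb P_\theta(R\in\mathcal C)\ge\Phi(z-\delta)$.

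If $\delta>0$, this is attained by retaining $R$ when $\sqrt N\langle\theta-\theta',Y\rangle\le z\|\theta-\theta'\|$. By (2), this rule is valid on all of $K_R$. If $\delta=0$, retain $R$ with probability $1-\alpha$. Summing over $R$ gives the formula for $M_N$.

Next,
$$\Phi(z-\delta)=e^{-\delta^2/2}\int_{-\infty}^z\phi(u)e^{u\delta}\,du.$$
The integral is at most $e^{z\delta}$, and at least $\int_{-z}^z\phi(u)\cosh(u\delta)\,du\ge1-2\alpha\ge1/2$.

In the BTL experiment, let $A(\eta)=\log(1+e^\eta)$, so that $A''\le1/4$. Writing $\eta_\ell=\eta_\ell(\theta)$ and $\eta'_\ell=\eta_\ell(\theta')$,
$$\mathbb E_\theta\Big(\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}\Big)^2=\exp\sum_\ell\big[A(2\eta'_\ell-\eta_\ell)-2A(\eta'_\ell)+A(\eta_\ell)\big]\le e^{\|\theta-\theta'\|^2/4}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P_\theta(R\in\mathcal C)\ge(1-\alpha)^2e^{-d(\theta,K_R)^2/4}\ge\tfrac12e^{-d(\theta,K_R)^2/2}.$$
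Summing over $R$ completes the proof. ∎

### B.3 Proof of Lemma A.3

Let $p$ be the win probability, so that $\mathbb P(G\ge j)=p^j$. Then $\mathbb EH_G=\sum_{j\ge1}p^j/j=-\log(1-p)$, and
$$\mathbb EH_G^2=\sum_{j\ge1}p^j\Big(\frac{2H_{j-1}}j+\frac1{j^2}\Big)=\log^2(1-p)+\sum_{j\ge1}\frac{p^j}{j^2}.$$
The same formulas hold for the independent variable $G'$, with $1-p$ in place of $p$. Thus $\mathbb EX=\eta$ and $\operatorname{Var}X=\sum_j(p^j+(1-p)^j)/j^2\le\pi^2/6$. The expected number of comparisons is $1/(1-p)+1/p=2(1+\cosh\eta)$.

Finally, $H_g\le2\sqrt g$. For $|\eta|\le B$ this gives $\mathbb P(|X|\ge t)\le2(1+e^{-B})^{-t^2/4}$. This uniform Gaussian tail bound implies the stated bound on the centered moment generating function. ∎

### B.4 Proof of Lemma A.4

We may assume that $m$ is large. Let $P$ be the law of the data under $\theta$.

**Step 1: independent data for each model.** The Gaussian data are already independent across models. In the BTL case, give model $i$ a supply of $\lfloor N'\rfloor$ independent exponential variables of rate $e^{\theta_i}$. In each comparison both models use a fresh variable, and the smaller one wins. This reproduces the BTL law, so we may regard these variables as the data.

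Let $\Lambda_i$ be the likelihood ratio for lowering $\theta_i$ by $2t$. In the Gaussian case, $\mathbb E_P\Lambda_i^2=\mathbb E_P\Lambda_i^{-1}=e^{4N't^2}$. In the exponential case, each variable contributes the factors $(1-(e^{2t}-1)^2)^{-1}$ and $(1-(1-e^{-2t})^2)^{-1}$ to these two moments. Both factors are at most $e^{8t^2}$ when $t\le1/8$. In either case,
$$\max\big(\mathbb E_P\Lambda_i^2,\ \mathbb E_P\Lambda_i^{-1}\big)\le(2+m)^{0.04}\le m^{0.05}.$$

**Step 2: an undetectable perturbation.** Let $J=\{i:g_i\le t\}$. Obtain $\theta'$ by lowering each score in $J$ by $2t$, independently with probability $p=m^{-0.55}$. The resulting law $Q$ of the data satisfies
$$\mathbb E_P(dQ/dP)^2=\prod_{i\in J}\big(1+p^2(\mathbb E_P\Lambda_i^2-1)\big)\le\exp(m^{-0.05}).$$
So $P$ and $Q$ are within total variation $o(1)$.

Call $i\in J$ *regular* if $m^{-0.2}\le\Lambda_i\le m^{0.2}$. By Markov's inequality, the expected number of irregular members of $J$ under $P$ is at most $2m^{0.85}$. Under the mixture, with probability $1-o(1)$, at most $m^{0.9}$ members of $J$ are therefore irregular, and at most $m^{0.9}$ are lowered.

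Condition on the data and on any randomization used by $\mathcal C$. The models in $J$ are then lowered independently, with probabilities $p\Lambda_i/(1-p+p\Lambda_i)$. For regular $i$, this probability lies in $[m^{-0.75}/2,\,1/2]$.

**Step 3: few close pairs are ordered.** Choose a ranking $R(\theta')$ whose chamber contains $\theta'$. Call a relation $i\succ j$ *fragile* if $i$ and $j$ are regular and $|\theta_i-\theta_j|\le t$. The ranking $R(\theta')$ violates it whenever $i$ is lowered and $j$ is not, which has conditional probability at least $m^{-0.75}/4$.

If a diagram has at least $m^{0.9}$ fragile relations on disjoint pairs, then $R(\theta')$ extends it with conditional probability at most $\exp(-m^{0.15}/4)$. Take a union bound over the diagrams and use honesty. With probability at least $1-\alpha-o(1)$, the bounds of Step 2 hold and $R(\theta')$ extends one of the diagrams, $D$, that has no such family of relations.

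Let $X\subset J$ consist of the irregular models, the lowered models, and the endpoints of a maximal disjoint family of fragile relations of $D$. Then $|X|\le4m^{0.9}$. A relation $i\succ j$ of $D$ with $i,j\notin X$ satisfies $\theta_i\ge\theta_j$ and is not fragile. Every pair within distance $t$ lies in $J$, so $\theta_i-\theta_j>t$.

Thus $D-X\subset S_t-X$, where $-X$ denotes deletion of these models. The existence of such $D$ and $X$ depends only on the output of the procedure. It therefore has probability at least $1-\alpha-o(1)$ under $P$ as well.

**Step 4: counting.** Every linear extension of $D-X$ extends to one of $D$. In $S_t$, each model is incomparable with at most $m-1$ others, so it can be inserted into a linear extension in at most $m$ places. Hence
$$|\mathcal C|\ge\operatorname{ext}(D-X)\ge\operatorname{ext}(S_t-X)\ge\operatorname{ext}(S_t)\,m^{-4m^{0.9}}.$$
In sorted order, $J$ splits into runs of at least two models with consecutive gaps at most $t$. These runs contain at least $m/3$ disjoint adjacent pairs, which can be reversed independently. So $\log\operatorname{ext}(S_t)\ge(m/3)\log2$, and $4m^{0.9}\log m=o(\log\operatorname{ext}(S_t))$. ∎
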